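# Lower bounds beyond coin tossing for the oracle complexity of stochastic convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard lower bounds for stochastic convex optimization come from estimating the biases of coins. They remain valid when the oracle reveals an entire convex loss. For a large number $T$ of queries they therefore cannot exceed the order $\kappa/\sqrt T$, where $\kappa$ is the type 2 constant of the gradient norm. We show that the true minimax error can be larger by a power of the dimension $d$, however large $T$ is. With additive Gaussian noise whose covariance is a known function of the query, the excess can be a factor $d^{1/6}$, up to logarithms. With only a second moment bound, the error can be of order $(\kappa\sqrt d/T)^{1/2}$, up to a logarithm, and no norm is worse.

## 1 Introduction

Stochastic gradient methods face two obstacles: their observations are noisy, and each observation describes the objective only near one point. The oracle model of Nemirovski and Yudin [12] measures the combined cost. In a fixed dimension, exact gradients give exponentially fast convergence. One might therefore expect the error after many noisy queries to be governed by statistics alone.

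The known sharp results support this expectation. Agarwal, Bartlett, Ravikumar and Wainwright [1], referred to below as ABRW, found the dimension dependence for $\ell_p$-bounded gradients on the cube and on several other sets, by a reduction from coin tossing. In Remark (e) after their Theorem 1, they note that the bounds hold even if the oracle hands over the whole random loss. Raginsky and Rakhlin [15] gave related information-theoretic bounds. Cheng, Levy and Duchi [7] matched statistical lower bounds with online upper bounds for many further geometries. For noiseless oracles, Sridharan [18] asked whether a statistical quantity, the fat-shattering dimension, determines the complexity. Bullins et al. [4] recently confirmed this, up to logarithms, for nondual $\ell_p/\ell_q$ problems.

In this paper we ask how far lower bounds of the ABRW kind can be improved for general norms. First, we show that they can miss a polynomial factor in the dimension even for additive Gaussian noise of known covariance. The only new freedom is that the covariance depends on the query. Second, for the oracle class that ABRW defined, we determine the largest possible improvement up to a logarithm. In queries, it is a factor of about $\sqrt d$.

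The examples of James [9] and Pisier and Xu [14] show that independent sums and martingales can behave differently in a normed space, and martingales govern online regret [17]. A regret lower bound does not give an oracle lower bound, however, because an online adversary may choose its vectors freely. Our oracles have no memory, and their answers must average to subgradients of one fixed convex function. Constructing these functions and oracles is our main contribution.

We borrow several devices. The hard functions start from Nemirovski's chain of affine functions [10]. The Gaussian noise combines the dyadic mechanism for private counting [6, 8] with heavy paths [16]. The second construction adapts the wall function of Bubeck et al. [3] and the randomly delayed gradients of Arjevani et al. [2].

Section 2 formulates the problem, and Section 3 states the results. Section 4 proves them, with the probabilistic estimates and the upper bound left to the appendices.

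**Notation.** We write $|x|$ for the Euclidean norm. The letters $c,C,c_0,C_0,\dots$ denote positive universal constants. The variables $r_i$ are independent uniform signs, and the $\gamma_i$ are independent standard Gaussians. The standard Gaussian inequalities that we use can be found in [19].

## 2 Background and problem formulation

### 2.1 Stochastic first-order oracles

Gradients are measured in a norm $\|\cdot\|$ on $\mathbb R^d$, $d\ge2$. Let $\|\cdot\|_*$ be the dual norm, with unit ball $\mathbb B_*$. The feasible set $\mathbb S\subseteq\mathbb B_*$ is compact and convex. The objective $f$ is convex and $1$-Lipschitz for $\|\cdot\|_*$.

**Definition 1.** An oracle $\phi$ is *admissible* if it answers each query $x\in\mathbb S$, using fresh randomness, with a pair $(\hat f,\hat z)$ such that
$$\mathbb E\hat f=f(x),\qquad \mathbb E\hat z\in\partial f(x),\qquad \mathbb E\|\hat z\|^2\le1 .$$

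This is ABRW's definition with a general norm in place of $\ell_p$. A method, possibly randomized, makes $T$ adaptive queries and outputs $\hat x\in\mathbb S$. We set
$$\epsilon_T^*(\mathbb S;\phi)=\inf_{\text{methods}}\sup_f\ \mathbb E\big[f(\hat x)-\min_{\mathbb S}f\big],\qquad \epsilon_T^*(\mathbb S)=\sup_\phi\epsilon_T^*(\mathbb S;\phi).$$
When we specify an oracle only on a subclass of functions, it answers exactly on the others.

### 2.2 The reach of coin-tossing arguments

The type 2 constant of the norm is
$$\kappa=\sup\Big\{\mathbb E\Big\|\sum_i r_ig_i\Big\|\ :\ \sum_i\|g_i\|^2\le1\Big\}\in[1,\sqrt d].$$
For $\ell_1$ we have $\kappa=\sqrt d$, and ABRW's bound for the cube is of order $\kappa/\sqrt T$.

A *function oracle* draws a convex $1$-Lipschitz loss from a finitely supported distribution with mean $f$, and reveals it entirely. After normalization, ABRW's Bernoulli oracles are of this form.

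Carmon, Livni and Yehudayoff [5, Theorem 2] proved the following for convex $L$-Lipschitz losses bounded by $b$ on $\mathbb B_*$. If
$$T\ge \frac{12bd}{\epsilon}\log\frac{3L}{\epsilon}+\mathrm{Rad}^{-1}\Big(\frac{\epsilon}{2L}\Big)+\frac{8b^2}{\epsilon^2}\log\frac4\delta ,$$
then with probability at least $1-\delta$ every empirical minimizer is $40\epsilon$-optimal. Here $\mathrm{Rad}^{-1}(\epsilon)\le1+\kappa^2/\epsilon^2$ is the sample size at which the Rademacher complexity of linear functions falls below $\epsilon$. Integrating over $\delta$ shows that, with a function oracle, some method has expected error at most
$$C\kappa/\sqrt T\qquad\text{for all }T\ge d^2\log^2d. \tag{1}$$

The same holds on any $\mathbb S\subseteq\mathbb B_*$. To see this, extend each loss to a convex $1$-Lipschitz function on $\mathbb B_*$, add the distance to $\mathbb S$, and move the output to a nearest point of $\mathbb S$. Hence no lower bound that is valid for function oracles can exceed (1).

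## 3 Main results and their consequences

### 3.1 Oracle complexity under Gaussian noise

Given covariance matrices $\Sigma(x)$, $x\in\mathbb S$, the associated *Gaussian oracle* returns
$$\hat f=f(x)+N(0,1),\qquad \hat z=z+N(0,\Sigma(x)),\qquad z\in\partial f(x),$$
with independent noises. The map $\Sigma$ is known to the method and does not depend on $f$.

**Theorem 1.** *For every sufficiently large $n$ there are a dimension $d\le Cn^3\log n$, a norm on $\mathbb R^d$ with $\kappa\le C\sqrt{\log n}$, a polytope $\mathbb S\subseteq\mathbb B_*$, and a Gaussian oracle $\phi$, admissible on the $\frac12$-Lipschitz functions, such that for every $T\ge1$,*
$$\frac{c}{\log^2n}\,\min\Big\{1,\sqrt{\frac nT}\Big\}\ \le\ \epsilon_T^*(\mathbb S;\phi)\ \le\ \epsilon_T^*(\mathbb S)\ \le\ C\sqrt{\frac nT}.$$

**Remarks.**

(a) Up to logarithms, the error is $d^{1/6}/\sqrt T$, while (1) is $1/\sqrt T$. Gradients therefore require about $d^{1/3}$ times as many queries as whole convex losses.

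(b) The set, the norm and the covariances do not depend on $T$. With exact gradients the error on this set is $Ce^{-cT/d}$ [12]. Thus the stochastic rate is not the sum of the statistical and noiseless rates, even as $T\to\infty$.

### 3.2 Oracle complexity under a second moment bound

For the full class of Definition 1 the gap is larger, and we can identify it for nearly the whole range of $\kappa$.

**Theorem 2.** *Let $C_0\sqrt{\log d}\le K\le\sqrt d$. There is a norm on $\mathbb R^d$ with $\kappa\le K$ such that, for every $T\ge d$,*
$$\epsilon_T^*(\mathbb B_*)\ \ge\ c\,\sqrt{\frac{K\sqrt d}{T\,\log(2d/K^2)}} .$$
*The oracle used also satisfies $\mathbb E\hat f^2\le1$.*

**Remarks.**

(a) The bound is sharp up to the logarithm. Appendix C shows that for every norm on $\mathbb R^d$ and every $\mathbb S\subseteq\mathbb B_*$, a form of mirror descent achieves
$$\epsilon_T^*(\mathbb S)\le C\sqrt{\kappa\sqrt d/T}. \tag{2}$$
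For small $\epsilon$, the worst-case number of queries is therefore about $\kappa\sqrt d/\epsilon^2$. This is the geometric mean of the statistical complexity $\kappa^2/\epsilon^2$ and ABRW's complexity $d/\epsilon^2$ for the cube.

(b) For $K=C_0\sqrt{\log d}$, the error exceeds (1) by a factor $c\,d^{1/4}/\log^{3/4}d$. By (2), the factor is never more than $Cd^{1/4}$.

(c) Both examples fit ABRW's model with $p=1$, provided the feasible set may lie in a subspace and subgradients are taken relative to it. Choose $g_1,\dots,g_N$ in the unit ball whose symmetric convex hull contains the ball of radius $\frac12$, and map $x$ to $(\langle g_i,x\rangle)_i\in[-1,1]^N$. Each answer can be written $\hat z=\sum_ia_ig_i$ with $\|a\|_1\le2\|\hat z\|$, and returning $a$ reveals nothing more. The lower bounds then hold, up to a factor $2$, on a set of dimension at most $d$ in $\mathbb R^N$.

## 4 Proofs of results

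Both proofs hide a leaf of a tree. Section 4.1 describes the common geometry, and Sections 4.2 and 4.3 construct the two oracles.

### 4.1 Framework and basic results

#### 4.1.1 A norm built from a tree

Fix integers $n\ge4$, $B\ge2$ and $k,m\ge1$. Take the complete $B$-ary tree of depth $n$. By a *node* we mean a vertex other than the root. We write $|v|$ for the depth of $v$, and $w\preceq v$ if $w$ is an ancestor of $v$ or equals $v$. A set of nodes is *closed* if with each $v$ it contains all nodes $w\preceq v$.

Split $\mathbb R^{nm}$ into $n$ blocks of length $m$, and let $x[t]$ denote block $t$ of $x$. For each node $v$, draw independently a vector $u_v$ that is uniform on $\{\pm m^{-1/2}\}^m$ in block $|v|$ and zero elsewhere. Define
$$x^v=\sum_{w\preceq v}u_w,\qquad \|g\|=\max\Big\{\frac{|g|}{\sqrt k},\ \max_v|\langle g,x^v\rangle|\Big\}. \tag{3}$$
Each $x^v$ belongs to $\mathbb B_*$. A vector $g$ supported on one block has $\|g\|\le|g|$. Consequently $|x[t]|\le1$ for all $x\in\mathbb B_*$.

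**Lemma 1.** *If $m\ge10kn\log B$, then with probability at least $0.9$ the norm (3) has $\kappa\le C\sqrt{\log(nm)}$.*

The proof is in Appendix A.

#### 4.1.2 Chain functions

For a leaf $\alpha$, let $\alpha(t)$ be its ancestor at depth $t$. Given $\beta>0$, set
$$\ell_t(x)=-\langle u_{\alpha(t)},x\rangle-\beta t,\qquad H_\alpha(x)=\max_{1\le t\le n}\ell_t(x). \tag{4}$$
The function $H_\alpha$ is convex and $1$-Lipschitz. On $\mathbb B_*$ it takes values in $[-1-\beta,1]$, and $H_\alpha(x^\alpha)=-1-\beta$.

### 4.2 Proof of Theorem 1

Take
$$B=2,\qquad \beta=\frac1{8n},\qquad k=\lceil300\,n\log n\rceil,\qquad m=10kn,$$
and let $\mathbb S$ be the convex hull of the $2^n$ points $x^\alpha$. Since $\max_\alpha|\langle\hat z,x^\alpha\rangle|\le\|\hat z\|$, entropic mirror descent on the weights of these points has error at most $C\sqrt{n/T}$ [11]. This is the upper bound.

For the lower bound, we show that at any query only $k$ nodes can supply a subgradient, over all $2^n$ choices of $\alpha$. We then build noise of small norm that hides all these nodes at once.

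Put $e_v(w)=\langle u_v,x^w\rangle-\mathbf 1[v\preceq w]$. The next lemma is proved in Appendix B.

**Lemma 2.** *For large $n$, with probability at least $0.9$, every closed set $U$ and every node $w$ satisfy $\sum_{v\in U}e_v(w)^2\le8(|U|+n)/m$.*

Fix vectors for which Lemmas 1 and 2 hold. Write $x\in\mathbb S$ as $\sum_\alpha\mu(\alpha)x^\alpha$ for a probability vector $\mu$, and let $\mu(v)$ be the mass of the leaves below $v$. By convexity,
$$\langle u_v,x\rangle=\mu(v)+e_v,\qquad\text{where }\sum_{v\in U}e_v^2\le\frac{8(|U|+n)}m\text{ for every closed }U. \tag{5}$$

#### 4.2.1 Few nodes are active at any query

Call $v$ a *record* for $x$ if
$$\langle u_w,x\rangle+\beta|w|\ge\langle u_v,x\rangle+\beta|v|\qquad\text{for all nodes }w\preceq v .$$
For any leaf $\alpha$, every node attaining the maximum in (4) is a record. Let $U(x)$ be the smallest closed set containing all records. It does not depend on $\alpha$.

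We partition $U=U(x)$ into *heavy paths*. Each node with children in $U$ is joined to a child having the most descendants in $U$, with ties broken by a fixed rule. A heavy path ends at a node with no child in $U$, and such a node is a record. Moving to a child that was not chosen at least halves the number of descendants. Hence a root-to-leaf path meets at most $1+\log_2|U|$ heavy paths.

**Lemma 3.** *For large $n$, we have $|U(x)|\le k$ for every $x\in\mathbb S$.*

*Proof.* Let $j=|U|$. We may assume $j\ge n$. Consider a heavy path $P$ with at least two nodes, with top $p$ and bottom $v$. Since $v$ is a record, (5) gives
$$\tfrac12\beta|P|\le\beta(|P|-1)\le\langle u_p-u_v,x\rangle\le\mu(p)+|e_p|+|e_v| .$$

We sum over these paths. The sum of the $\mu(p)$ is at most the expected number of heavy paths met on the way to a leaf drawn from $\mu$. It is therefore at most $1+\log_2j$.

A heavy path with one node either has depth one or is the unchosen child of a node on a longer path. So the longer paths contain at least $(j-2)/2$ nodes. By Cauchy–Schwarz,
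$$\frac{\beta(j-2)}4\le1+\log_2j+\sqrt{\frac{8j(j+n)}m}\le1+\log_2j+\frac{4j}{\sqrt m}.$$
For large $n$ we have $4/\sqrt m\le\beta/8$, and so $j\le64n(2+\log_2j)$. Inserting $j\le2^{n+1}$ gives $j\le64n(n+3)$. Inserting this bound in turn gives $j\le192\,n\log_2n\le k$. ∎

#### 4.2.2 Noise that hides every active node

Let $\Lambda=2+\log_2k$. For a heavy path $P=(p_1,\dots,p_r)$, listed from the top, let $2^s$ be the least power of two with $2^s\ge r$. Put $u_{p_i}=0$ for $i>r$. To each dyadic interval of integers $J=(i,i']\subseteq(0,2^s]$ assign the vector
$$g_{P,J}=u_{p_{i+1}}-u_{p_{i'+1}},$$
and define
$$\zeta(x)=\sum_{P,J}\gamma_{P,J}\,g_{P,J}.$$

**Lemma 4.** *Each $u_v$ with $v\in U(x)$ is a sum of at most $\Lambda$ distinct terms $g_{P,J}$. Moreover, $\mathbb E\|\zeta(x)\|^2\le C\Lambda^3$.*

*Proof.* If $v=p_i$, split $(i-1,2^s]$ into at most $\Lambda$ dyadic intervals. The corresponding vectors telescope to $u_v$.

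There are at most $4k$ terms, each with $|g_{P,J}|^2\le2$. Hence $\mathbb E|\zeta|^2/k\le8$.

For a node $w$, write $\langle\zeta,x^w\rangle=X_w+X_w'$. Here $X_w$ collects the indicators $\mathbf 1[v\preceq w]$, and $X'_w$ collects the errors $e_v(w)$.

The coefficient of $\gamma_{P,J}$ in $X_w$ is $1$ if the number of nodes $p\preceq w$ in $P$ lies in $J$, and is $0$ otherwise. At most $\Lambda$ paths contribute, with at most $\Lambda$ intervals each. Thus $\operatorname{Var}X_w\le\Lambda^2$. Also, $X_w$ depends only on the deepest node $v\preceq w$ in $U(x)$, so there are at most $k$ distinct variables $X_w$.

Each $u_v$ occurs in at most $2\Lambda$ terms. By Lemma 2,
$$\operatorname{Var}X'_w\le4\Lambda\sum_{v\in U(x)}e_v(w)^2\le 7\Lambda/n .$$
There are at most $2^{n+1}$ variables $X'_w$.

For $N$ centered Gaussians of variance at most $\tau^2$, the expected maximum of their squares is at most $C\tau^2\log(2N)$. Therefore $\mathbb E\max_wX_w^2\le C\Lambda^3$ and $\mathbb E\max_w(X'_w)^2\le C\Lambda$. ∎

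Choose $\sigma=c\Lambda^{-3/2}$ so that $\mathbb E\|\sigma\zeta(x)\|^2\le\frac14$ for all $x\in\mathbb S$.

> **Gaussian oracle.** At the query $x$, return $f(x)+N(0,1)$ and $z+\sigma\zeta(x)$, where $z\in\partial f(x)$.

This oracle is admissible whenever $f$ is $\frac12$-Lipschitz.

#### 4.2.3 Applying Fano's inequality

Let $\alpha$ be a uniform leaf, and let $f_\alpha=\delta H_\alpha$ with $\delta\le\frac12$. A subgradient at $x$ is a convex combination of vectors $-\delta u_v$ with $v\in U(x)$. By Lemma 4 it equals $\sum\theta_{P,J}g_{P,J}$ for some $\theta$ with $|\theta|^2\le\Lambda\delta^2$. So $\hat z$ is the image of $\theta+\sigma\gamma$ under a linear map that depends only on $x$.

Compare this with the reference oracle that returns noise alone. At every query, the Kullback–Leibler divergence between the two answers is at most
$$\delta^2+\frac{\Lambda\delta^2}{2\sigma^2}\le C\Lambda^4\delta^2 .$$
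By the chain rule, the mutual information between $\alpha$ and the transcript is at most $CT\Lambda^4\delta^2$. Choose $\delta=c\Lambda^{-2}\min\{1,\sqrt{n/T}\}$, so that this is at most $\frac n4\log2$. By Fano's inequality, every estimate of $\alpha$ is wrong with probability at least $\frac12$.

Now suppose that $\hat x$ has error at most $\delta/8$. Then $\ell_n(\hat x)\le-\frac78$, so $\langle u_\alpha,\hat x\rangle\ge\frac34$. Applying (5) to the path to $\alpha$ gives $e_\alpha^2\le16n/m<\frac1{16}$. Hence $\mu(\alpha)>\frac12$ in every representation of $\hat x$, and $\hat x$ identifies $\alpha$.

The expected error is therefore at least $\delta/16$. Since $d=nm\le Cn^3\log n$ and $\Lambda\le C\log n$, the theorem follows. ∎

### 4.3 Proof of Theorem 2

The preceding construction needs blocks of length about $n^2$. We now shorten them to about $n$. The inner products between a query and the undiscovered vectors can then be $n^{-1/2}$, far more than the offset $\beta\approx1/n$, so the gradient of $H_\alpha$ may expose a deep node. We prevent this with a steep wall, and arrange for the steep part of the gradient to carry no new information.

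Take $n\ge n_0$, where $n_0$ is a large constant, and
$$B=n^8,\qquad k=1,\qquad m=\lceil1000\,n\log n\rceil,\qquad \eta=\frac1{6\sqrt n},\qquad \beta=12\eta^2=\frac1{3n}.$$

**Lemma 5.** *With probability at least $0.9$, the following holds for every vertex of depth $t-1<n$ and every $x\in\mathbb R^{nm}$. At most a fraction $q=1/(36n^3)$ of its children $v$ satisfy $|\langle u_v,x\rangle|>\eta|x[t]|$.*

The proof is in Appendix B. Fix vectors for which Lemmas 1 and 5 hold.

#### 4.3.1 Constructing the hard functions

Fix a leaf $\alpha$ and write $u_t=u_{\alpha(t)}$. Let $Y_t$ be the set of vectors $y$ supported on block $t$ with $|y|\le1$ and $|\langle y,u_t\rangle|\le\eta$. Define the wall
$$W(x)=\max_t\max_{y\in Y_t}\langle y,x\rangle,\qquad b(x)=W(x)/\eta-4 .$$
We join it to the chain through a smoothed maximum:
$$\Psi(a,b)=\max_{0\le\lambda\le1}\{(1-\lambda)a+\lambda b+\lambda(1-\lambda)\},\qquad f_\alpha(x)=\frac\eta3\,\Psi\big(H_\alpha(x),b(x)\big).$$
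We have $\Psi(a,b)\ge\max\{a,b\}$. The maximizer $\lambda(a,b)$ is $(1+b-a)/2$ clipped to $[0,1]$.

The function $f_\alpha$ is a maximum of affine functions indexed by $\lambda$, $t$ and $y\in\bigcup_sY_s$. Their gradients are
$$\frac\eta3\big(-(1-\lambda)u_t+\lambda y/\eta\big). \tag{6}$$
Thus $f_\alpha$ is convex and $\frac13$-Lipschitz, and every maximizing triple gives a subgradient.

At $x^\alpha$ we have $W\le\eta$, so $b\le-3$ and $\lambda=0$. Hence
$$f_\alpha(x^\alpha)\le-\eta/3. \tag{7}$$

Define the *progress* $j(x)$ to be the largest $t$ with $|\langle u_t,x\rangle|>\eta|x[t]|$, or $0$ if there is none. For $t>j(x)$, the maximum over $Y_t$ equals $|x[t]|$. It is attained at $x[t]/|x[t]|$, or at $0$ if the block vanishes. So $W(x)$ and a maximizing $y$ can be computed, by a fixed rule, from $x$, $j=j(x)$ and $u_1,\dots,u_j$.

When $j<n$, put
$$a=\max_{t\le j+1}\ell_t(x),\qquad a^\circ=\max\Big\{\max_{t\le j}\ell_t(x),\ -\beta(j+1)\Big\},$$
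where an empty maximum is $-\infty$.

**Lemma 6.** *Let $x\in\mathbb B_*$ have progress $j<n$, and let $b=b(x)$.*

(a) *If $W(x)\ge6\eta$, then $\lambda(H_\alpha(x),b)=\lambda(a,b)=\lambda(a^\circ,b)=1$.*

(b) *If $W(x)<6\eta$, then $H_\alpha(x)=a$ and $|a-a^\circ|\le6\eta^2$.*

(c) *In both cases, $f_\alpha(x)\ge-\eta/6$.*

*Proof.* In case (a) we have $b\ge2$, while $H_\alpha(x)$, $a$ and $a^\circ$ are at most $1$. This gives the claim, and also $\Psi\ge2$.

In case (b), every $t>j$ satisfies
$$|\langle u_t,x\rangle|\le\eta|x[t]|\le\eta W(x)<6\eta^2=\beta/2 .$$
Hence $\ell_{j+1}(x)\ge\ell_t(x)$ for $t\ge j+2$, and $|a-a^\circ|\le6\eta^2$. Finally, $\Psi\ge\ell_n(x)\ge-\beta/2-\beta n\ge-\frac12$. ∎

#### 4.3.2 Oracle answers

For $j<n$, put $\lambda=\lambda(a,b)$ and $\lambda^\circ=\lambda(a^\circ,b)$. Let $t$ be the least index attaining $a$. Define two pairs, each consisting of a value and a gradient:
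$$R=\frac\eta3\Big(\Psi(a,b),\ -(1-\lambda)u_t+\frac{\lambda y}\eta\Big),\qquad R^\circ=\frac\eta3\Big(\Psi(a^\circ,b),\ \frac{\lambda^\circ y}\eta\Big).$$
By Lemma 6 and (6), $R$ consists of $f_\alpha(x)$ and a subgradient. Given $x$ and $j$, the pair $R$ uses only $u_1,\dots,u_{j+1}$, and $R^\circ$ uses only $u_1,\dots,u_j$. If $j=n$, let $R^\circ=R$ be an exact answer.

> **Delayed oracle.** Draw $\xi\sim\mathrm{Bernoulli}(\eta^2)$ and return $R^\circ+\xi\,(R-R^\circ)/\eta^2$.

This answer is unbiased. Lemma 6 gives $|\lambda-\lambda^\circ|\le3\eta^2$, which is the reason for smoothing the maximum. So the gradient part of $R-R^\circ$ has norm at most $\frac\eta3(1+3\eta)\le\frac\eta2$. The gradient part of $R^\circ$ has norm at most $\frac13$. Therefore
$$(\mathbb E\|\hat z\|^2)^{1/2}\le\tfrac13+\tfrac12<1 .$$
Similarly, $|\Psi|\le1/\eta$ at these arguments and $\Psi$ is $1$-Lipschitz in $a$. Hence $|\hat f|\le\frac13+2\eta\le1$.

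#### 4.3.3 Progress is slow

**Lemma 7.** *Let $\alpha$ be uniform and $T_0=9n^2$. Any method that receives fewer than $T_0$ answers from the delayed oracle has expected error at least $1/(72\sqrt n)$.*

*Proof.* We may assume that the method queries $x_1,\dots,x_{T_0-1}$ and outputs $x_{T_0}$. Let $J_i=\xi_1+\dots+\xi_{i-1}$. Since $\mathbb EJ_{T_0}\le n/4$, we have $J_{T_0}<n$ with probability at least $\frac34$. Condition on such coins and on the method's internal randomness.

Consider an auxiliary run. Its $i$th answer is computed by the same formulas, except that $j$ is the largest $t\le J_i$ with $|\langle u_t,x\rangle|>\eta|x[t]|$, or $0$ if there is none. This answer uses only the vectors $u_t$ with $t\le J_i+\xi_i=J_{i+1}$. By induction, the $i$th point $\tilde x_i$ of the auxiliary run is a function of $\alpha(J_i)$.

Given $\alpha(t-1)$, the node $\alpha(t)$ is a uniform child. So for $t>J_i$, Lemma 5 gives
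$$\mathbb P\big(|\langle u_t,\tilde x_i\rangle|>\eta|\tilde x_i[t]|\big)\le q .$$
With probability at least $1-T_0nq=\frac34$, none of these events occurs. In that case the truncated progress always equals the true progress. The two runs then coincide, and $j(x_{T_0})<n$.

By (7) and Lemma 6(c), the error is at least $\eta/6$ with probability at least $\frac12$. ∎

#### 4.3.4 Extending to all horizons and type constants

Take $h$ copies of the space, with $hnm\le d$, and fill the remaining coordinates with a Euclidean space. Give $\mathbb R^d$ the sum of the component norms. Its dual ball is the product of the component dual balls.

Let $\kappa_i$ be the type 2 constants of the components. By Cauchy–Schwarz,
$$\mathbb E\Big\|\sum_lr_lg_l\Big\|\le\sum_i\kappa_i\Big(\sum_l\|g_l^{(i)}\|^2\Big)^{1/2}\le\Big(\sum_i\kappa_i^2\Big)^{1/2}\Big(\sum_l\|g_l\|^2\Big)^{1/2}.$$
Lemma 1 then gives $\kappa\le C_1\sqrt{h\log n}$.

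Let $T\ge d$ and $\theta=hT_0/(2T)$. Since $d\ge hnm$, we have $\theta\le1$. Draw independent uniform leaves $\alpha_1,\dots,\alpha_h$ and put
$$f(x)=\frac{\sqrt\theta}h\sum_{i=1}^hf_{\alpha_i}(x^{(i)}).$$
With probability $1-\theta$ the oracle returns zero. Otherwise it picks a uniform copy $i$ and returns $\theta^{-1/2}$ times the delayed oracle's answer for that copy. This oracle is admissible, and $\mathbb E\hat f^2\le1$.

Each copy is picked $T_0/2$ times on average. With probability at least $\frac12$ it is therefore picked fewer than $T_0$ times. Condition on the picks, and on the leaves and coins of the other copies. Lemma 7 then applies to this copy. Summing over the copies gives
$$\epsilon_T^*(\mathbb B_*)\ge\frac{\sqrt\theta}{144\sqrt n}\ge\frac1{68}\sqrt{\frac{hn}T}. \tag{8}$$

It remains to choose the parameters. Let
$$n=\Big\lceil\frac{n_0\sqrt d}K\Big\rceil,\qquad h=\Big\lfloor\frac{K^2}{C_2\log n}\Big\rfloor,\qquad C_2=\max\{C_1^2,\ 4004\,n_0^2\}.$$
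Then $\kappa\le K$. Since $n\le2n_0\sqrt d/K$ and $m\le1001\,n\log n$, we also have $hnm\le d$. If $C_0$ is large enough then $h\ge1$, and so
$$hn\ge\frac{K^2n}{2C_2\log n}\ge\frac{cK\sqrt d}{\log(2d/K^2)} .$$
Substituting into (8) completes the proof. ∎

## 5 Discussion

The leading $1/\sqrt T$ term in stochastic convex optimization is not a purely statistical quantity. Noise that moves with the query can force a method to solve many estimation problems in succession. Under a second moment bound, this can multiply the statistical complexity $\kappa^2/\epsilon^2$ by about $\sqrt d/\kappa$, and by no more.

Several questions remain. For Gaussian oracles, we have only shown that the largest excess in the error lies between $d^{1/6}$ and $d^{1/4}$, up to logarithms. Theorem 2 differs from (2) by a logarithmic factor and does not cover $T<d$. Finally, our norms are built for the purpose, and we have not characterized the rate for each individual norm and set. In particular, we do not know whether the best form of mirror descent is always nearly optimal.

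## Appendix A. Proof of Lemma 1

Here $d=nm$. A *segment* is a downward path of nodes, and we identify it with the sum $s$ of its vectors $u_v$. There are at most $2nB^n$ segments, and each has $|s|\le\sqrt n$. Call $s$ *large for* $z$ if $|\langle z,s\rangle|>|z|/\sqrt k$.

For fixed $z$ and a fixed segment, Hoeffding's inequality bounds the probability of this event by $2e^{-m/(2k)}\le2B^{-5n}$. Disjoint segments are independent. Put $M=d^3$. For fixed $z_1,\dots,z_M$, the probability that there are pairwise disjoint segments $s_1,\dots,s_M$, with each $s_i$ large for $z_i$, is at most
$$(4nB^{-4n})^M\le e^{-2nM}. \tag{9}$$

Let $A$ be a $d\times d$ matrix and $\gamma\sim N(0,I_d)$. Call the family $(u_v)$ *good for* $A$ if some closed set $U$ with $|U|\le nM$ satisfies
$$\mathbb P_\gamma\big(\text{some segment disjoint from }U\text{ is large for }A\gamma\big)\le\tfrac14 .$$

Suppose that the family is not good for $A$, and draw independent copies $z_1,\dots,z_M$ of $A\gamma$. At step $i$, with conditional probability above $\frac14$, some segment that is large for $z_i$ avoids the closure of those already chosen. So the event in (9) has probability at least $4^{-M}$ over the $z_i$. By Fubini's theorem, the family fails to be good for $A$ with probability at most $(4e^{-2n})^M\le e^{-nM}$.

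The Frobenius ball of radius $\sqrt k$ has an $n^{-1/2}$-net of size at most $(1+2\sqrt{kn})^{d^2}\le d^{d^2}$. With probability at least $0.9$, the family is good for every matrix in this net. Fix such a family.

Let $\sum_i\|g_i\|^2\le1$ and $Z=\sum_i\gamma_ig_i$. Then $\mathbb E|Z|^2\le k$, and $\operatorname{Var}\langle Z,x^v\rangle\le1$ for all $v$. Represent $Z$ as $A_0\gamma$, choose $A$ in the net within $n^{-1/2}$ of $A_0$, and put $z=A\gamma$. Let $U$ be the closed set associated with $A$.

Every $x^v$ is the sum of a vector $x^w$ with $w\in U$ and a segment disjoint from $U$, where either term may be absent. So with probability at least $\frac34$,
$$\max_v|\langle Z,x^v\rangle|\le Q:=\max_{w\in U}|\langle Z,x^w\rangle|+\frac{|z|}{\sqrt k}+\sqrt n\,|Z-z| .$$
We have $\mathbb EQ\le\sqrt{2\log(2nM)}+2$. By Markov's inequality, the left side has median at most $4\,\mathbb EQ$. It is a $1$-Lipschitz function of $\gamma$, so its mean exceeds its median by at most a constant. Hence $\mathbb E\|Z\|\le C\sqrt{\log d}$. The comparison $\mathbb E\|\sum_ir_ig_i\|\le\sqrt{\pi/2}\,\mathbb E\|Z\|$ finishes the proof. ∎

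## Appendix B. Proofs of Lemmas 2 and 5

**Proof of Lemma 2.** Fix $w$ and a closed set $U$ of size $j$. Condition on the vectors along the path to $w$. We have $e_v(w)=0$ if $v\preceq w$ or $|v|>|w|$. The remaining variables $\sqrt m\,e_v(w)$ are independent and $1$-sub-Gaussian, so each satisfies $\mathbb E\exp(me_v(w)^2/4)\le\sqrt2$. Thus the claimed bound fails with probability at most $2^{j/2}e^{-2(j+n)}$.

The number of closed sets of size $j$ is a Catalan number, and is at most $4^{j+1}$. The total failure probability is therefore at most
$$4\cdot2^{n+1}e^{-2n}\sum_{j\ge0}\big(4\sqrt2/e^2\big)^j,$$
which tends to zero as $n\to\infty$. ∎

**Proof of Lemma 5.** Take an $\eta/2$-net of the unit sphere of $\mathbb R^m$, of size at most $(25\sqrt n)^m$. It suffices to prove the claim for net points $y$, with threshold $\eta/2$. For one child $v$ and large $n$,
$$\mathbb P\big(|\langle u_v,y\rangle|>\eta/2\big)\le2e^{-m\eta^2/8}\le2n^{-3.4}\le q/2 .$$
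By Hoeffding's inequality, the fraction of such children of a given vertex exceeds $q$ with probability at most $e^{-Bq^2/2}=e^{-n^2/2592}$. There are only $\exp(O(n\log^2n))$ pairs of a vertex and a net point, so a union bound applies. ∎

## Appendix C. Upper bounds via mirror descent

We prove (2). The passage from a martingale inequality to a mirror map follows Pisier [13] and Srebro, Sridharan and Tewari [17].

**A martingale inequality.** Let $h_{\mathbb S}(\theta)=\max_{x\in\mathbb S}\langle\theta,x\rangle$. Consider finite sums $G=\sum_tr_tg_t$, where $g_t$ is a function of $r_1,\dots,r_{t-1}$, and put $V=\sum_t\|g_t\|^2$. We claim that
$$\mathbb E[h_{\mathbb S}(G)-\lambda V]\le C\kappa\sqrt d/\lambda\qquad\text{for all }\lambda>0. \tag{10}$$

Assume that $\nu=\mathbb EV>0$, and let $\Gamma=\mathbb E[GG^\top]/\nu=\sum_t\mathbb E[g_tg_t^\top]/\nu$. This is the covariance of a finite sum $Z=\sum_i\gamma_iy_i$ with $\sum_i\|y_i\|^2=1$. Conditioning on the $|\gamma_i|$ shows that $\mathbb Eh_{\mathbb S}(Z)\le\mathbb E\|Z\|\le\kappa$. By Sudakov's inequality, $\mathbb S$ has a $\rho$-net $\mathcal N\subseteq\mathbb S$ for the seminorm $(x^\top\Gamma x)^{1/2}$, with $\log|\mathcal N|\le C\kappa^2/\rho^2$.

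For $x\in\mathbb S$ we have $|\langle g_t,x\rangle|\le\|g_t\|$, so $\mathbb E\exp(\lambda\langle G,x\rangle-\lambda^2V/2)\le1$. It follows that
$$\mathbb E\Big[\max_{x\in\mathcal N}\langle G,x\rangle-\frac{\lambda V}2\Big]\le\frac{\log|\mathcal N|}\lambda .$$
The vector $G$ lies in the range of $\Gamma$. Writing $\Gamma^+$ for the pseudoinverse, the passage from $\mathcal N$ to $\mathbb S$ costs at most
$$\rho\,\mathbb E(G^\top\Gamma^+G)^{1/2}\le\rho\sqrt{\nu d}\le\frac{\lambda\nu}2+\frac{\rho^2d}{2\lambda}.$$
Taking $\rho^2=\kappa/\sqrt d$ proves (10).

**The method.** Define $\Phi(\theta)=\sup\mathbb E[h_{\mathbb S}(\theta+G)-\lambda V]$, where the supremum is over all such sums, including the empty one. By (10), $\Phi$ is finite. It is convex, it dominates $h_{\mathbb S}$, and it satisfies $\Phi(\theta+g)\le\Phi(\theta)+h_{\mathbb S}(g)$. The last property places its subgradients in $\mathbb S$.

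Prepending one step to a martingale gives
$$\tfrac12\big(\Phi(\theta+g)+\Phi(\theta-g)\big)\le\Phi(\theta)+\lambda\|g\|^2 .$$
So every $x\in\partial\Phi(\theta)$ satisfies $\Phi(\theta-g)\le\Phi(\theta)-\langle g,x\rangle+2\lambda\|g\|^2$.

Start from $\theta_1=0$, query $x_t\in\partial\Phi(\theta_t)$, and set $\theta_{t+1}=\theta_t-\hat z_t$. Let $x^*$ minimize $f$ over $\mathbb S$. Summing the last inequality and using $\Phi(\theta_{T+1})\ge\langle\theta_{T+1},x^*\rangle$ gives
$$\sum_{t=1}^T\langle\hat z_t,x_t-x^*\rangle\le\Phi(0)+2\lambda\sum_{t=1}^T\|\hat z_t\|^2 .$$
By unbiasedness and convexity, the average of the queries has expected error at most $C\kappa\sqrt d/(\lambda T)+2\lambda$. Choosing $\lambda=(\kappa\sqrt d/T)^{1/2}$ gives (2). ∎
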